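\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{A Short Proof of the Corrected Convergence Rate of\\ Primal-Dual Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Dong, Shen, Xu and Wang for primal-dual actor-critic with nonlinear function approximation and adaptive gradients. It asserts that the mean squared gradient of the envelope function over $N$ iterations is $\bigO(\ln N/N)$. This cannot be proved as stated, because it is false. With the prescribed learning rates the error does not tend to zero, and on a three-state example no constant learning rate in the admissible range does better than order $N^{-1/2}$. We give a short, self-contained proof that the algorithm attains $\bigO(N^{-1/2})$ with corrected learning rates and one trajectory per iteration. This yields the advertised sample complexity $\bigO(\varepsilon^{-2})$ with no logarithmic factor. The same proof gives the original $\ln N/N$ bound whenever the cumulative noise is as small as the original analysis takes it to be. Its main step is a difference of two squares.
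\end{abstract}

\section{Introduction}

An actor-critic algorithm \citep{konda1999} trains a policy together with an estimate of its value. Linear programming duality makes the two the players of a single minimax problem \citep{dai2018}. When they are parametrized nonlinearly, this problem is in general neither convex in the critic nor concave in the actor.

\citet{dong2022} solve it by an adaptive stochastic gradient descent ascent method, called ASGDA. Their main result, Theorem~5.1, concerns the average $\err_N$ of $\E\|\nabla\Phi(\omega_k)\|^2$ over $N$ iterations, where $\Phi$ is the objective maximized over the dual variables. It claims $\err_N=\bigO(\ln N/N)$ under a Polyak-\L{}ojasiewicz (PL) condition on those variables. Their abstract and introduction announce a rate $\bigO(\sqrt{\ln N/N})$ and a sample complexity $\tilde\bigO(\varepsilon^{-2})$ at constant batch size.

We do not prove that theorem in its printed form, since it is false (Theorem~\ref{thm:lower}). We prove the following in its place, for the same algorithm with different learning rates.
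\begin{itemize}
\item With one trajectory of fixed length per iteration, $\err_N=\bigO(N^{-1/2})$ (Theorem~\ref{thm:main}). For the criterion $\err_N\le\varepsilon$ of \citet{dong2022}, this is the announced rate and sample complexity without the logarithms. The order in $N$ is sharp.
\item The printed $\ln N/N$ bound holds if the cumulative gradient noise is logarithmic (Corollary~\ref{cor:fast}). The original proof asserts this property, but it fails in general at constant batch size.
\end{itemize}

The proof has three short parts. Applying the PL inequality at a fixed maximizer gives all that we need to know about $\Phi$. Next, the first-order change of the potential $2\Phi-L$ along a descent ascent step is a difference of two squares, whatever the value of the adaptive matrix. Finally, that matrix is monotone, so the bias it creates is square summable. The only outside facts used are elementary calculus and probability.

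\section{Related Works}

\paragraph{Analysis of Actor-Critic Algorithms}
The objective is due to \citet{dai2018}, and the algorithm and the question to \citet{dong2022}. Their argument combines six lemmas with an imported smoothness result. It treats the primal descent, the distances between iterates and the dual gap separately, and then couples the estimates. For the usual temporal difference form of actor-critic, \citet{chen2023} obtain sample complexity $\tilde\bigO(\varepsilon^{-2})$ on a single timescale with a linear critic.

\paragraph{Optimization Methods for Nonconvex Minimax Problems}
The closest proof to ours is that of \citet{yang2022}, who establish the rate $N^{-1/2}$ for alternating stochastic gradient descent ascent (SGDA) under a one-sided PL condition. We take from them and from \citet{yang2020} the potentials $\Phi+\lambda(\Phi-L)$, also used by \citet{cho2023}, and the orders of the learning rates. \citet{ha2026} covers simultaneous SGDA as well and proves matching lower bounds. \citet{mahdavinia2022} analyze optimistic updates, which ASGDA uses, under strong concavity and with large batches. None of these results covers ASGDA (Table~\ref{tab}).

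\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
 & Dual condition & Optimistic & Adaptive & Batch size\\ \midrule
\citet{yang2022} & PL & no & no & constant\\
\citet{mahdavinia2022} & strongly concave & yes & no & $\bigO(\varepsilon^{-1})$\\
\citet{ha2026} & PL & no & no & constant\\
This work & PL & yes & yes & constant\\ \bottomrule
\end{tabular}
\caption{Analyses that reach $\err_N\le\varepsilon$ with $\bigO(\varepsilon^{-2})$ samples.}
\label{tab}
\end{table}

We simplify the potential method in two places. First, \citet{yang2022} import the smoothness of $\Phi$ from \citet{nouiehed2019}, who derive it from the stability of the set of maximizers, which in turn rests on quadratic growth \citep{karimi2016}. Lemma~\ref{lem:envelope} replaces this chain by two displayed inequalities. Second, the choice $\lambda=1$ makes the cross terms cancel exactly, even under a random diagonal preconditioner. One Taylor expansion then replaces the separate primal and dual estimates.

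\paragraph{Adaptive Gradient Methods}
ASGDA combines AdaGrad \citep{duchi2011} with the optimistic step of \citet{popov1980}. Comparing a monotone preconditioner with its predecessor and summing the differences, as in Lemma~\ref{lem:bias}, is a known device; see \citet{chen2019}. Adaptive methods with variance reduction achieve faster rates on PL games when the sample gradients are Lipschitz \citep{huang2025}. Our lower bound concerns ASGDA only.

\section{Preliminaries}

Consider a Markov decision process (MDP) with transition kernel $\mathcal P$, reward $R$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu_0$. The primal variable $\omega$ parametrizes a critic $V_\omega$. The dual variable $z=(u,\theta)$ parametrizes a starting distribution $\alpha_u$ and a policy $\pi_\theta$. We write $x=(\omega,z)\in\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm.

Fix a horizon $M\ge0$ and put $q=\gamma^{M+1}$. A trajectory $\tau=(s_0,a_0,\dots,s_M,a_M,s_{M+1})$ has law and Bellman residual
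\[
p_z(\tau)=\alpha_u(s_0)\prod_{t=0}^M\pi_\theta(a_t\mid s_t)\,\mathcal P(s_{t+1}\mid s_t,a_t),\qquad
\delta_\omega(\tau)=\sum_{t=0}^M\gamma^tR(s_t,a_t)+qV_\omega(s_{M+1})-V_\omega(s_0).
\]
The primal-dual problem is $\min_\omega\max_z L(\omega,z)$, where
\begin{equation}\label{eq:L}
L(\omega,z)=(1-q)\,\E_{\bar s\sim\mu_0}[V_\omega(\bar s)]+\E_{\tau\sim p_z}[\delta_\omega(\tau)].
\end{equation}
Independent draws $\bar s\sim\mu_0$ and $\tau\sim p_z$ give the usual likelihood-ratio estimate of $\nabla L(x)$,
\begin{equation}\label{eq:g}
g(x;\bar s,\tau)=\Big((1-q)\nabla_\omega V_\omega(\bar s)+\nabla_\omega\delta_\omega(\tau),\ \ \delta_\omega(\tau)\,\nabla_z\log p_z(\tau)\Big).
\end{equation}

\section{Adaptive SGDA for Actor-Critic Methods}

Algorithm~\ref{alg} is ASGDA with its primal and dual updates stacked. The signs and learning rates are collected in $S=\mathrm{Diag}(-\eta_\omega I,\eta_zI)$, and $P_k$ is the matrix $I+\hat H_k^{-1/2}$ of \citet{dong2022}. They draw $B=1$ trajectory per iteration, and their scale $\hat G_i$ is a constant $\hat G_\omega$ or $\hat G_z$ according to the block of the coordinate $i$. We allow any positive scales.

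\begin{algorithm}[ht]
\caption{Adaptive SGDA \citep{dong2022}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, learning rates $\eta_\omega,\eta_z$, scales $\hat G_i>0$, number of trajectories $B$. Set $v_0=0$.
\FOR{$k=1,\dots,N$}
\STATE $\hat x_k=x_{k-1}+Sv_{k-1}$
\STATE Let $g_k$ be the mean of $B$ fresh independent estimates (\ref{eq:g}) at $\hat x_k$
\STATE Let $P_k$ be diagonal with entries $P_{k,i}=1+\big(\frac12+\frac{1}{2\hat G_i^2}\sum_{j=1}^kg_{j,i}^2\big)^{-1/2}$
\STATE $v_k=P_kg_k$ and $x_k=x_{k-1}+Sv_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Apart from its being diagonal, all we use about the adaptive matrix is
\begin{equation}\label{eq:P}
I\preceq P_k\preceq P_{k-1}\preceq P_0:=(1+\sqrt2)I\preceq3I.
\end{equation}
The original pseudocode and its analysis do not agree on every index. We sample at the point where the gradient is evaluated, and we use the AdaGrad sum that appears in the proof of their Lemma~A.2. Appendix~\ref{app:readings} treats other readings.

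\section{Convergence Analysis}

We begin with the assumptions, which come from \citet{dong2022}.

\begin{asmp}[PL condition for dual variables]\label{as:pl}
The maximum $\Phi(\omega)=\max_zL(\omega,z)$ is attained for every $\omega$, and there is $\mu>0$ with $\Phi(\omega)-L(\omega,z)\le\frac1{2\mu}\|\nabla_zL(\omega,z)\|^2$ for all $(\omega,z)$.
\end{asmp}

\begin{asmp}[Smoothness]\label{as:smooth}
The gradient $\nabla L$ is $C$-Lipschitz, with $C>0$.
\end{asmp}

\begin{asmp}[Boundedness]\label{as:bounded}
For all parameters, states and actions,
\[
\|\nabla_u\log\alpha_u\|\le D_u,\quad\|\nabla_\theta\log\pi_\theta\|\le D_\theta,\quad\|\nabla_\omega V_\omega\|\le D_\omega,\quad|R|\le D,\quad|V_\omega|\le\frac D{1-\gamma}.
\]
\end{asmp}

The bound on $|V_\omega|$ is missing from their list, but is used in the proof of their Lemma~A.1. It cannot simply be dropped, since $\Phi$ could then be a nonzero linear function (Appendix~\ref{app:lower}). They also assume geometric mixing, with constants $\xi$ and $\rho$. Algorithm~\ref{alg} does not need it, because each Markovian trajectory restarts from $\alpha_u$ and has exactly the law in (\ref{eq:L}).

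After decreasing $\mu$ if necessary, we have $\kappa:=C/\mu\ge1$. We also put
\[
\Lambda=D_u+(M+1)D_\theta,\qquad\Gamma=2D_\omega+\frac{2D\Lambda}{1-\gamma}.
\]

\begin{defn}[Error and potential]
Let
\[
\err_N=\frac1N\sum_{k=0}^{N-1}\E\|\nabla\Phi(\omega_k)\|^2,\qquad\Psi(\omega,z)=2\Phi(\omega)-L(\omega,z),
\]
and let $\Delta>0$ be any upper bound on $\Psi(x_0)-\inf\Phi$.
\end{defn}

Under the three assumptions $\Delta=12D/(1-\gamma)$ is admissible and $\|\nabla\Phi\|\le2D_\omega$, by Lemmas~\ref{lem:envelope} and~\ref{lem:noise}. In particular, summing over $2\le k\le N$ as \citet{dong2022} do changes $\err_N$ by only $\bigO(1/N)$.

Their Theorem~5.1 claims that
\begin{equation}\label{eq:claim}
\err_N=\bigO(\ell_N/N),\qquad\ell_N=\max\{\hat G_\omega^2,\hat G_z^2\}\ln\Big(dNG^2+\frac1M\sum_{m=1}^M\xi\rho^{2m}\Big),
\end{equation}
where $G$ bounds the entries of $\nabla L$. (The printed statement omits the factor $1/N$ in $\err_N$. We use the weaker version with which their proof ends.) With $\beta=C+C\kappa/2$, their learning rates satisfy
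\begin{equation}\label{eq:printed}
\eta_z\le\frac1C,\qquad\eta_\omega\le\min\Big\{\frac1\beta,\ \frac{\mu^2\eta_z+6\eta_\omega\eta_zC^2\mu}{3C^2dG^2N}\Big\}=\bigO(1/N).
\end{equation}
We use instead
\begin{equation}\label{eq:steps}
\eta_z=\eta,\qquad\eta_\omega=\frac{\eta}{27\kappa^2},\qquad0<\eta\le\frac1{600C}.
\end{equation}
The ratio of these rates does not depend on $N$, so the method runs on a single timescale.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:pl}--\ref{as:bounded} hold and put $\sigma^2=\Gamma^2/B$. With the learning rates (\ref{eq:steps}) and $\eta=\min\big\{\frac1{600C},\sqrt{\frac{\Delta}{64C\sigma^2N}}\big\}$, Algorithm~\ref{alg} satisfies
\[
\err_N\le162\kappa^2\left(16\sigma\sqrt{\frac{C\Delta}N}+\frac{600C\Delta+6d\sigma^2}N\right).
\]
\end{thm}

For $B=1$ and any fixed $M$, we thus reach $\err_N\le\varepsilon$ after $\bigO(\varepsilon^{-2})$ transitions. For $B=N$ we get $\err_N=\bigO(1/N)$. The theorem follows from one inequality, which holds for arbitrary gradient estimates. Let $\E_{k-1}$ be the expectation given the first $k-1$ iterations, and define the noise and the bias by
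\[
\epsilon_k=g_k-\nabla L(\hat x_k),\qquad b_k=\E_{k-1}[P_k\epsilon_k].
\]

\begin{prop}\label{prop:main}
Let Assumptions~\ref{as:pl} and~\ref{as:smooth} hold, with $\inf\Phi>-\infty$. In iteration $k$ of Algorithm~\ref{alg}, let $g_k$ be any square-integrable random vector, and let $P_k$ be any random diagonal matrix with $I\preceq P_k\preceq3I$. Under (\ref{eq:steps}),
\[
\err_N\le\frac{162\kappa^2}N\left(\frac\Delta\eta+64C\eta\sum_{k=1}^N\E\|\epsilon_k\|^2+3\sum_{k=1}^N\E\|b_k\|^2\right).
\]
\end{prop}

\begin{cor}\label{cor:fast}
In the setting of Proposition~\ref{prop:main}, the choice $\eta=1/(600C)$ gives
\[
\err_N\le\frac{162\kappa^2}N\left(600C\Delta+28\sum_{k=1}^N\E\|\epsilon_k\|^2\right).
\]
In particular, (\ref{eq:claim}) holds whenever $\sum_{k=1}^N\E\|\epsilon_k\|^2=\bigO(\ell_N)$.
\end{cor}

The complete proofs are in Appendices~\ref{app:aux} and~\ref{app:upper}.

\medskip
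\noindent\textit{Proof sketch.}
Without noise, adaptation or optimism, a step is $S\nabla L$, and
\[
-\langle\nabla\Psi,S\nabla L\rangle=\eta_\omega\big(\|\nabla\Phi\|^2-\|\nabla\Phi-\nabla_\omega L\|^2\big)+\eta_z\|\nabla_zL\|^2.
\]
The subtracted square is at most $3\kappa^2\|\nabla_zL\|^2$, so the last term absorbs it. The identity persists in the norm weighted by $P_k$, for every realization of $P_k$. The optimistic step contributes an error of second order in $\eta$, and at first order the noise enters only through $b_k$. Summing over $k$ gives the proposition. For the theorem, the total bias $\sum_k\E\|b_k\|^2$ is at most $2d\sigma^2$, since each entry of $P_k$ decreases by at most $\sqrt2$ over the whole run. \hfill$\square$

\paragraph{Necessity of the Corrections}
Both the learning rates (\ref{eq:printed}) and the bound (\ref{eq:claim}) have to change. The next theorem is proved in Appendix~\ref{app:lower}, and the upper bounds do not depend on it.

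\begin{thm}\label{thm:lower}
\textup{(a)} Let Assumptions~\ref{as:pl}--\ref{as:bounded} hold and let $\nabla\Phi(\omega_0)\ne0$. If $\eta_\omega=\bigO(1/N)$, as in (\ref{eq:printed}), then $\liminf_{N\to\infty}\err_N>0$.

\textup{(b)} There are a three-state MDP, a parametrization and an initial point that satisfy Assumptions~\ref{as:pl}--\ref{as:bounded} with $C=12$, as well as geometric mixing, for which Algorithm~\ref{alg} with $B=1$ has
\[
\err_N\ge\frac{(1-\gamma)^2}{1360\sqrt N}
\]
for all $N$, $M$, $\eta_z$, all scales $\hat G_i$ and all $0<\eta_\omega\le1/C$.
\end{thm}

The range in (b) includes every $\eta_\omega\le1/\beta$. The two parts correspond to two errors in the original proof. Its last step divides by $\eta_\omega=\bigO(1/N)$ as though it were a constant. Its Lemma~A.2 obtains logarithmic cumulative noise from the inequality $\hat H_k^{-1/2}\succeq I$, which fails once the AdaGrad sums grow. In the example of (b), the cumulative noise is at least $N/2$. If the rate in the original abstract is read as a bound on $\sqrt{\err_N}$, it is the square root of (\ref{eq:claim}) and fails with it.

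\section{Conclusion and Future Works}

With tuned constant learning rates and one trajectory per iteration, the mean squared envelope gradient of ASGDA has worst-case order $N^{-1/2}$. A single potential inequality gives this upper bound, and also gives the rate $\ln N/N$ when the cumulative noise is logarithmic. We have not treated the multi-agent theorem of \citet{dong2022}. Its proof relies on the same noise lemma and needs to be revisited.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

We use throughout that, by Assumption~\ref{as:smooth}, $|L(x+h)-L(x)-\langle\nabla L(x),h\rangle|\le\frac C2\|h\|^2$.

\subsection{Proof of Lemma \ref{lem:envelope}}

\begin{lem}\label{lem:envelope}
Under Assumptions~\ref{as:pl} and~\ref{as:smooth}, $\Phi$ is differentiable, with $\nabla\Phi(\omega)=\nabla_\omega L(\omega,z^*)$ for any maximizer $z^*$ of $L(\omega,\cdot)$. For all $\omega$, $h$ and $z$,
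\begin{align}
|\Phi(\omega+h)-\Phi(\omega)-\langle\nabla\Phi(\omega),h\rangle|&\le C\kappa\|h\|^2,\label{eq:taylor}\\
\|\nabla\Phi(\omega)-\nabla_\omega L(\omega,z)\|^2&\le3\kappa^2\|\nabla_zL(\omega,z)\|^2.\label{eq:gap}
\end{align}
\end{lem}

\begin{proof}
Since $\nabla_zL(\omega,z^*)=0$, the two assumptions give
\[
0\le\Phi(\omega+h)-L(\omega+h,z^*)\le\frac1{2\mu}\|\nabla_zL(\omega+h,z^*)\|^2\le\frac{C\kappa}2\|h\|^2.
\]
Also $L(\omega+h,z^*)$ is within $\frac C2\|h\|^2$ of $\Phi(\omega)+\langle\nabla_\omega L(\omega,z^*),h\rangle$. This proves differentiability, the formula for $\nabla\Phi$, and (\ref{eq:taylor}).

Now let $e=\nabla\Phi(\omega)-\nabla_\omega L(\omega,z)$. Expanding $\Phi$ and $L$ at $\omega$ and applying the PL inequality there,
\[
0\le\Phi(\omega+h)-L(\omega+h,z)\le\frac1{2\mu}\|\nabla_zL(\omega,z)\|^2+\langle e,h\rangle+\frac{3C\kappa}2\|h\|^2.
\]
The choice $h=-e/(3C\kappa)$ gives (\ref{eq:gap}).
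\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{lem}\label{lem:noise}
Under Assumption~\ref{as:bounded}, $|L|\le3D/(1-\gamma)$. The estimate (\ref{eq:g}) has mean $\nabla L(x)$ and norm at most $\Gamma$, and its primal block has norm at most $2D_\omega$. Hence $\E_{k-1}\epsilon_k=0$ and $\E_{k-1}\|\epsilon_k\|^2\le\Gamma^2/B$.
\end{lem}

\begin{proof}
We have $|\delta_\omega|\le\frac{(1-q)D+(1+q)D}{1-\gamma}=\frac{2D}{1-\gamma}$, $\|\nabla_\omega\delta_\omega\|\le(1+q)D_\omega$ and $\|\nabla_z\log p_z\|\le\Lambda$. These give the three bounds. They also allow us to differentiate (\ref{eq:L}) under the integral, and $\nabla_zp_z=p_z\nabla_z\log p_z$ then gives the mean. Finally, $g_k$ averages $B$ conditionally independent copies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias}}

\begin{lem}\label{lem:bias}
If (\ref{eq:P}) holds and $\E_{k-1}\|\epsilon_k\|^2\le\sigma^2$ for all $k$, then
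\[
\sum_{k=1}^N\E\|b_k-P_{k-1}\E_{k-1}\epsilon_k\|^2\le2d\sigma^2.
\]
\end{lem}

\begin{proof}
The $k$-th vector equals $\E_{k-1}[(P_k-P_{k-1})\epsilon_k]$. By Cauchy-Schwarz, its squared norm is at most $\sigma^2\,\E_{k-1}\sum_i(P_{k-1,i}-P_{k,i})^2$. For each $i$, the differences $P_{k-1,i}-P_{k,i}$ are nonnegative and sum to at most $\sqrt2$, so their squares sum to at most $2$.
\end{proof}

\section{Convergence analysis}\label{app:upper}

\subsection{Notations}

For vectors with a primal and a dual block, define
\[
[a,a']=\eta_\omega\langle a_\omega,a'_\omega\rangle+\eta_z\langle a_z,a'_z\rangle,\qquad|a|^2=[a,a].
\]
Under (\ref{eq:steps}), $|a|^2\le\eta\|a\|^2$ and $\|Sa\|^2\le\eta|a|^2$. The diagonal matrix $P_k$ is self-adjoint for $[\cdot,\cdot]$, with eigenvalues between $1$ and $3$. Put $c=C\eta\le1/600$.

\subsection{Proof of Proposition \ref{prop:main}}

\begin{proof}
Let $U_k=(\nabla\Phi,\nabla_zL)$ and $W_k=(\nabla\Phi-\nabla_\omega L,0)$, both evaluated at $x_{k-1}$. Then
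\[
\nabla L(x_{k-1})=U_k-W_k,\qquad\langle\nabla\Psi(x_{k-1}),Sv_k\rangle=-[U_k+W_k,v_k].
\]
By (\ref{eq:gap}) and (\ref{eq:steps}), $|W_k|\le\frac13|U_k|$. Therefore $|U_k\pm W_k|\le\frac43|U_k|$, and
\begin{equation}\label{eq:squares}
[U_k+W_k,\,P_k(U_k-W_k)]=[U_k,P_kU_k]-[W_k,P_kW_k]\ge\tfrac23|U_k|^2.
\end{equation}
With $r_k=\nabla L(\hat x_k)-\nabla L(x_{k-1})$, the update direction is
\begin{equation}\label{eq:v}
v_k=P_k(U_k-W_k+r_k+\epsilon_k),\qquad|r_k|\le\sqrt\eta\,C\|Sv_{k-1}\|\le c|v_{k-1}|.
\end{equation}

Expand $\Psi=2\Phi-L$ along the step $Sv_k$. By (\ref{eq:taylor}) and smoothness, the remainder is at most $(2C\kappa\eta_\omega+C\eta/2)|v_k|^2\le c|v_k|^2$. So (\ref{eq:squares}) and (\ref{eq:v}) give
\begin{align*}
\E_{k-1}\Psi(x_k)-\Psi(x_{k-1})
&\le-\tfrac23|U_k|^2+\tfrac43|U_k|\big(3c|v_{k-1}|+|b_k|\big)+c\,\E_{k-1}|v_k|^2\\
&\le-\tfrac13|U_k|^2+24c^2|v_{k-1}|^2+3|b_k|^2+c\,\E_{k-1}|v_k|^2,
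\end{align*}
where we used $\frac43ab\le\frac16a^2+\frac83b^2$ twice.

Let $A=\sum\E|U_k|^2$, $Q=\sum\E|v_k|^2$ and $J=\sum\E\|\epsilon_k\|^2$, with all sums over $1\le k\le N$. These are finite, because the $g_k$ are square integrable, $\nabla L$ is Lipschitz and $|U_k|\le\frac32|\nabla L(x_{k-1})|$. Sum the last display, using $\Psi\ge\inf\Phi$, $v_0=0$ and $24c\le1$:
\begin{equation}\label{eq:sum}
\tfrac13A\le\Delta+2cQ+3\eta\sum\E\|b_k\|^2.
\end{equation}
By (\ref{eq:v}), $|v_k|^2\le48|U_k|^2+27c^2|v_{k-1}|^2+27\eta\|\epsilon_k\|^2$. Since $27c^2\le1/25$, summing gives $Q\le50A+32\eta J$, and hence $2cQ\le\frac16A+64C\eta^2J$. Substituting in (\ref{eq:sum}),
\[
\eta_\omega N\err_N\le A\le6\Big(\Delta+64C\eta^2J+3\eta\sum\E\|b_k\|^2\Big).
\]
It remains to divide by $\eta_\omega N=\eta N/(27\kappa^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:fast}}

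\begin{proof}
For the theorem, Lemmas~\ref{lem:noise} and~\ref{lem:bias} give $\sum\E\|\epsilon_k\|^2\le N\sigma^2$ and $\sum\E\|b_k\|^2\le2d\sigma^2$. Proposition~\ref{prop:main} becomes
\[
\err_N\le162\kappa^2\Big(\frac\Delta{\eta N}+64C\eta\sigma^2+\frac{6d\sigma^2}N\Big).
\]
For the stated $\eta$, the first term in parentheses is at most $600C\Delta/N+8\sigma\sqrt{C\Delta/N}$, and the second is at most $8\sigma\sqrt{C\Delta/N}$.

For the corollary, use $64C\eta\le1$ and Jensen's inequality $\E\|b_k\|^2\le9\,\E\|\epsilon_k\|^2$ in Proposition~\ref{prop:main}.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\begin{proof}
Let $\eta_\omega\le c_0/N$. Lemma~\ref{lem:noise} and $P_k\preceq3I$ give $\|\omega_k-\omega_0\|\le6D_\omega c_0k/N$ on every sample path. By (\ref{eq:taylor}), each partial derivative of $\Phi$ is a uniform limit of continuous difference quotients, so $\nabla\Phi$ is continuous. Hence there is $a\in(0,1)$, independent of $N$, such that $\|\nabla\Phi(\omega_k)\|\ge\frac12\|\nabla\Phi(\omega_0)\|$ whenever $k\le aN$. It follows that $\err_N\ge\frac a4\|\nabla\Phi(\omega_0)\|^2$.
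\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}

\begin{proof}
Take states $\{0,1,2\}$, any finite action set and zero rewards. The next state is uniform whatever the current state and action, so the chain mixes in one step. Let $\mu_0$ be the point mass at $0$, let $\alpha_u$ and $\pi_\theta$ be uniform for all parameters, and set
\[
V_\omega(s)=-\cos(\omega+2\pi s/3),\qquad\omega\in\mathbb R,\qquad\omega_0=\pi/2.
\]
The uniform mean of $V_\omega$ is zero, so $L=\Phi=-(1-q)\cos\omega$. The assumptions hold with $D=D_\omega=1$, any $C\ge1$ and any $\mu>0$. The dual block of (\ref{eq:g}) vanishes, so we may discard $z$ and take $d=1$. The primal estimate is
\[
g_k=(1-q)\sin\hat\omega_k+q\sin(\hat\omega_k+2\pi s_{M+1}/3)-\sin(\hat\omega_k+2\pi s_0/3),
\]
with $s_0$ and $s_{M+1}$ independent and uniform. Thus $|g_k|\le2$, and $\E_{k-1}\epsilon_k^2=(1+q^2)/2$ lies between $\frac12$ and $1$. Lemma~\ref{lem:bias} gives $\sum_k\E b_k^2\le2$.

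In this proof $|\cdot|$ is the absolute value and $\eta=\eta_\omega\le1/12$. Put $f_k=\sin^2\omega_k$. Fix $k$, and write $f=f_{k-1}$ and $h=\omega_k-\omega_{k-1}=-\eta P_kg_k$. Both $|h|$ and $|\hat\omega_k-\omega_{k-1}|$ are at most $6\eta\le\frac12$, and
\[
\E_{k-1}h^2\ge\frac{\eta^2}2,\qquad|\E_{k-1}h|\le\eta\big(3|\sin\hat\omega_k|+|b_k|\big)\le\eta\big(3\sqrt f+18\eta+|b_k|\big).
\]
The third derivative of $\sin^2$ is bounded by $4$, so Taylor's formula gives
\[
f_k\ge f+h\sin2\omega_{k-1}+(1-2f)h^2-\tfrac23|h|^3\ge f+h\sin2\omega_{k-1}+\tfrac23h^2-6\eta f.
\]
Since $|\sin2\omega_{k-1}|\le2\sqrt f$,
\[
\E_{k-1}f_k-f\ge\frac{\eta^2}3-12\eta f-36\eta^2\sqrt f-2\eta\sqrt f\,|b_k|\ge\frac{\eta^2}4-337\eta f-\eta b_k^2.
\]
The last step uses $36\sqrt f\le\frac1{12}+3888f$, $3888\eta\le324$ and $2\sqrt f\,|b_k|\le f+b_k^2$.

Let $F=\frac1N\sum_{k=0}^{N-1}\E f_k$. As $f_0=1$, summing over the first $n$ steps gives
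\[
\E f_n\ge1-2\eta+\frac{n\eta^2}4-337\eta NF\qquad(0\le n<N).
\]
Averaging over $n$, we obtain
\[
(1+337\eta N)F\ge1-2\eta+\frac{(N-1)\eta^2}8\ge\frac{1+N\eta^2}8.
\]
Finally, $2\eta N\le\sqrt N(1+N\eta^2)$, so $1+337\eta N\le170\sqrt N(1+N\eta^2)$. Thus $F\ge1/(1360\sqrt N)$, and $\err_N=(1-q)^2F\ge(1-\gamma)^2F$.
\end{proof}

On the same MDP, the critic $V_\omega(s)=\omega\mathbf 1\{s=0\}$ satisfies every assumption except the bound on $|V_\omega|$. It gives $\Phi(\omega)=\frac23(1-q)\omega$, whose gradient no algorithm can make small.

\section{Extension to other readings of the algorithm}\label{app:readings}

Theorem~\ref{thm:lower}(a) uses only that the primal estimates and the matrices $P_k$ are bounded. It therefore refutes the printed theorem under each reading below. We record the corresponding upper bounds.

\paragraph{Delayed indices}
The original pseudocode delays the dual adaptive matrix by one iteration. This preserves (\ref{eq:P}), so Theorem~\ref{thm:main} is unaffected. It also draws actions with $\hat\theta_{k-1}$ in place of $\hat\theta_k$. Suppose that either block of $\hat z_k$, or both, is delayed in this way when sampling, with $\hat x_0=x_0$ and $v_{-1}=0$.

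Since $\hat x_k-\hat x_{k-1}=S(2v_{k-1}-v_{k-2})$, the sampling parameter is within $9\Gamma\eta$ of $\hat z_k$. Integrating $\|\nabla_zp_z\|\le\Lambda p_z$ along a segment gives $\int|p_z-p_{z'}|\le\Lambda\|z-z'\|$. Hence $\|\E_{k-1}\epsilon_k\|\le\nu:=9\Gamma^2\Lambda\eta$, while $\|\epsilon_k\|\le2\Gamma$. Lemma~\ref{lem:bias} yields $\sum\E\|b_k\|^2\le16d\Gamma^2+18N\nu^2$. With $\eta=1/(600C\sqrt N)$, Proposition~\ref{prop:main} again gives $\err_N=\bigO(N^{-1/2})$ for $B=1$.

\paragraph{Rescaled gradient history}
Read literally, the pseudocode rescales the entire gradient history in each iteration. Then $P_k$ need not be monotone, and we do not claim Theorem~\ref{thm:main}. We still have $I\preceq P_k\preceq3I$, so Corollary~\ref{cor:fast} gives $\err_N=\bigO(1/N+1/B)$. The sample complexity remains $\bigO(\varepsilon^{-2})$, now with $B$ of order $1/\varepsilon$.

\paragraph{Averaging along one trajectory}
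Parts of the original discussion treat $\nabla L$ as a mean under the stationary distribution of the policy. For that reading, let $g_k=\frac1M\sum_{t=0}^{M-1}\varphi(\hat x_k;s_t,a_t,s_{t+1})$, where $\varphi$ has stationary mean $\nabla L(\hat x_k)$ and $\|\varphi\|\le K$. Here $L$ and $K$ do not depend on $M$, and $L$ satisfies the hypotheses of Proposition~\ref{prop:main}. Assume geometric mixing: from any state, the law of $s_t$ is within $\xi\rho^t$ of stationarity in total variation.

Let $Y_t$ be the $t$-th summand minus $\nabla L(\hat x_k)$, so that $\|Y_t\|\le2K$. For $j<t$, conditioning on the path up to $s_{j+1}$ gives $\E\langle Y_j,Y_t\rangle\le4K^2\xi\rho^{t-j-1}$. Therefore
\[
\E\|\epsilon_k\|^2\le\frac{4K^2}M\Big(1+\frac{2\xi}{1-\rho}\Big).
\]
Corollary~\ref{cor:fast} gives $\err_N=\bigO(1/N+1/M)$. The sample complexity is again $\bigO(\varepsilon^{-2})$, with $M$ of order $1/\varepsilon$.

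\end{document}
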